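# Conformal isotonic distributional regression is conditionally valid up to a factor of π²/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal isotonic distributional regression (IDR) issues bands of predictive distributions whose calibration guarantees average over the new covariate. We ask what these bands guarantee at a single covariate value. If the outcome is stochastically increasing in a real covariate, we show that the conditional error rate of their prediction intervals is at most $\pi^2/6$ times the nominal rate. This holds at every covariate value and sample size, without smoothness or exchangeability. For a partial order of width $w$, the factor is $w\zeta(w+1)$, and all these constants are sharp. For iid data with an arbitrary distribution, the same bounds hold relative to the isotonic conditional law. Giving the new observation more weight leads to exact conditional calibration, and to distribution-free confidence intervals for the isotonic conditional law with average length $O(n^{-1/3})$. For uniform covariates in $d\ge2$ dimensions, in contrast, the worst-case conditional error rate tends to one. Validity is restored asymptotically if and only if the weight grows faster than $(\log n)^{d-1}$.

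## 1 Introduction

A forecast is used for a particular patient or on a particular day, so its user would like it to be reliable given the covariates of that case. Conformal prediction provides reliability on average over cases. Without assumptions on the data, informative prediction intervals cannot have the correct coverage conditionally on a continuous covariate (Lei and Wasserman, 2014; Barber et al., 2021).

Allen et al. (2025) respond by conditioning on the forecast instead. Their *conformal IDR* combines isotonic distributional regression (Henzi et al., 2021) with the construction behind Venn–Abers prediction (Vovk and Petej, 2014). Under exchangeability, the resulting band contains an isotonically calibrated distribution function (CDF). That CDF depends on the unknown outcome, and the guarantee does not concern any given covariate value. Nevertheless, in their experiments the intervals have roughly the correct coverage throughout the range of the covariate.

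IDR is designed for outcomes that increase stochastically with the covariate. *If this assumption is true, how far can the coverage of conformal IDR fall at a single covariate value?* Consistency results for IDR (Mösching and Dümbgen, 2020) do not answer this question, since they require large samples, smoothness, and distance from the boundary.

We show that, for a totally ordered covariate, the error rate is inflated by at most $\pi^2/6\approx1.645$, and that no smaller constant is valid. We also find the sharp constant for partial orders of any given width. A coupling argument removes the isotonicity assumption, provided that the conditional law is replaced by the isotonic conditional law of Arnold and Ziegel (2025). Under the componentwise order on $\mathbb R^d$ there is no such constant, and we determine how much the band must be widened to repair this.

Recent bounds on the conditional coverage of localized conformal methods have error terms that depend on the local regularity of the conditional law (Bugni et al., 2026; Conrad et al., 2026). Ours have no such terms. Jonkers and Ziegel (2026) treat covariate shift by weighting conformal IDR with known or estimated likelihood ratios. We use a special case of their weighted band, but need no knowledge of the shift. The idea that isotonicity alone can overcome a distribution-free impossibility result appears in Hore et al. (2025), for tests of conditional independence.

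The closest finite-sample results are the confidence bands of Yang and Barber (2019), Dümbgen and Lüthi (2022), and Dimitriadis et al. (2023). These hold simultaneously in a real covariate, and are built from multiplicity corrections that grow with $n$. Our results are pointwise. They show that conformal IDR, which searches over the same intervals with no correction, loses only a constant factor.

Section 2 contains the main result, and Section 3 derives exact guarantees from it. Section 4 treats multivariate covariates, and Section 5 concludes. All proofs are in Appendices A and B.

## 2 Conditional validity of conformal IDR

### 2.1 Predictive systems and prediction limits

Let $\mathcal X$ be a Polish space with a closed partial order $\preceq$. A set $U\subseteq\mathcal X$ is an *upper set* if $x\in U$ and $x\preceq x'$ imply $x'\in U$. Complements of upper sets are *lower sets*. Given training data $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathcal X\times\mathbb R$, write
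$$N(A)=\#\{i:X_i\in A\},\qquad S_y(A)=\#\{i:X_i\in A,\ Y_i>y\}.$$

Fix a new covariate value $x$. Conformal IDR adds a point $(x,y')$ to the data, fits IDR, and takes the envelope of the fitted CDFs at $x$ as $y'$ varies. We allow the added point to have weight $r\ge1$. By the min-max formula for isotonic regression (Robertson et al., 1988, Theorem 1.4.4), the lower and upper bounds of the band are given by
$$1-\Pi_\ell(y)=\max_{U\ni x}\min_{L\ni x}\frac{r+S_y(U\cap L)}{r+N(U\cap L)},\qquad 
\Pi_u(y)=\max_{L\ni x}\min_{U\ni x}\frac{r+N(U\cap L)-S_y(U\cap L)}{r+N(U\cap L)},\tag{1}$$
where $U$ ranges over upper sets and $L$ over lower sets. Both $\Pi_\ell$ and $\Pi_u$ are increasing, right-continuous step functions.

The method of Allen et al. (2025) is the case $r=1$. The band grows with $r$, so their calibration guarantee holds for all $r\ge1$. For $\alpha\in(0,1)$, define the prediction limits
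$$q^-_\alpha=\sup\{y:\Pi_u(y)\le\alpha\},\qquad q^+_\alpha=\inf\{y:\Pi_\ell(y)\ge1-\alpha\},$$
which may be infinite. Then $[q_\alpha^-,q_\alpha^+]$ is their central prediction interval with nominal coverage $1-2\alpha$.

### 2.2 Conditional miscoverage

Let $(F_x)_{x\in\mathcal X}$ be a measurable family of CDFs that is *stochastically increasing*, meaning that $\bar F_x(y)=1-F_x(y)$ increases with $x$ for every $y$. We consider two settings.

**(A)** The covariates are deterministic or have an arbitrary joint distribution. Given the covariates, the $Y_i$ are independent with CDFs $F_{X_i}$.

**(B)** The pairs $(X_i,Y_i)$ are iid, and $(F_x)$ is a version of their *isotonic conditional law*. That is, for all $y$,
$$\mathbb E\big[(\mathbb 1\{Y_1>y\}-\bar F_{X_1}(y))\,\mathbb 1\{X_1\in V\}\big]\le0\tag{2}$$
for every Borel upper set $V$, and the expectation is zero whenever $V=\{x:\bar F_x(y)\in C\}$ for a Borel set $C$.

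Setting (B) does not restrict the distribution of $(X_1,Y_1)$. The isotonic conditional law always exists, and it equals the usual conditional law when the latter is stochastically increasing (Arnold and Ziegel, 2025). On a null set of covariates, a version may have to put mass at $\pm\infty$, which does not affect our proofs.

**Definition 1.** The *conditional miscoverage* of the two prediction limits at $x$ is
$$M^+_\alpha=\bar F_x(q^+_\alpha),\qquad M^-_\alpha=F_x(q^-_\alpha-).$$
An infinite limit has miscoverage zero.

These are random variables, because the limits depend on the training data. An independent outcome with CDF $F_x$ exceeds $q_\alpha^+$ with probability $\mathbb EM_\alpha^+$, and falls below $q_\alpha^-$ with probability $\mathbb EM^-_\alpha$.

### 2.3 Isotonicity leads to conditional coverage guarantees

The *width* of a subset of $\mathcal X$ is its largest number of pairwise incomparable elements, so a total order has width one. Let $\Gamma_w$ be a sum of $w$ independent standard exponential variables, and let
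$$\phi(t)=\frac{t}{1-e^{-t}},\qquad t>0.$$
This function is increasing and satisfies $1<\phi(t)\le1+t$. We write $\le_{\rm st}$ for the usual stochastic order.

**Theorem 1.** *Assume (A) or (B), and that $\{X_1,\dots,X_n\}$ almost surely has width at most $w$. For all $x\in\mathcal X$, $\alpha\in(0,1)$ and $r\ge1$,*
$$M^\pm_\alpha\le_{\rm st}\alpha\,\phi(\Gamma_w/r).$$
*Consequently, $\mathbb EM_\alpha^\pm\le c(w,r)\,\alpha$, where*
$$c(w,r)=\frac wr\sum_{j=0}^\infty\Big(1+\frac jr\Big)^{-w-1}\le1+\frac wr .$$
*In particular, $c(w,1)=w\zeta(w+1)$, with $\zeta$ the Riemann zeta function, and $c(1,1)=\pi^2/6$.*

The constants cannot be improved, even for two-sided intervals.

**Theorem 2.**

*(i) For all $w$, $r$ and $c'<c(w,r)$, there are a level $\alpha$, an instance of (A) on a space of width $w$, and a point $x$ at which both $\mathbb EM_\alpha^+$ and $\mathbb EM_\alpha^-$ exceed $c'\alpha$.*

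*(ii) For $w=r=1$, the bound in Theorem 1 can be refined to*
$$\mathbb EM^\pm_\alpha\le\alpha\sum_{j=1}^\infty\frac{1-\alpha}{j(j-\alpha)}.\tag{3}$$
*Suppose that $1/\alpha$ is an integer, the covariates are distinct real numbers larger than $x$, and the outcomes are iid with continuous CDF $F_x$. Then $\mathbb EM_\alpha^+$ converges to the right-hand side of (3) as $n\to\infty$.*

**Example 1.** For $\alpha=0.05$, the right-hand side of (3) is $0.0811\ldots$. Under (A), the 90% conformal IDR interval for a real covariate therefore has coverage at least 83.7% at every covariate value, however unusual that value is.

**Remark 2.1.** Theorem 1 controls coverage given both the covariate and the training data. For $w=1$, it gives $M^+_\alpha\le\alpha\{1+r^{-1}\log(1/\delta)\}$ with probability at least $1-\delta$. The theorem also applies when the covariate is an index learned from an independent sample, by conditioning on that sample.

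**Remark 2.2.** Conformal binning and predictive systems based on conformity measures have no such guarantee. If $x$ exceeds all training covariates, then (A) allows $F_x$ to be shifted upwards freely, so any finite limit can fail with probability close to one. Conformal IDR avoids this because $1-\Pi_\ell(\infty)=r/(r+k)$, where $k=\#\{i:X_i\succeq x\}$. Thick bands at extreme covariates, which Allen et al. (2025) interpret as epistemic uncertainty, are thus necessary for conditional validity.

## 3 Exact guarantees from wider bands

### 3.1 Conditional probabilistic calibration

With $c=c(w,r)$, define a predictive system $\tilde\Pi$ by the bounds
$$\tilde\Pi_\ell=\max\{0,\,1-c(1-\Pi_\ell)\},\qquad\tilde\Pi_u=\min\{1,\,c\,\Pi_u\}.$$
Its prediction limits are $q^\pm_{\alpha/c}$. It contains the conformal IDR band, so under exchangeability it still contains an isotonically calibrated CDF.

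**Corollary 3.** *Suppose that (A) holds for $n+1$ observations, that the training covariates have width at most $w$, and that $x=X_{n+1}$. Then $\tilde\Pi$ contains a CDF $G$ that is probabilistically calibrated given the covariates, that is, for all $\alpha\in(0,1)$,*
$$\mathbb P\big(G(Y_{n+1})\le\alpha\mid X_1,\dots,X_{n+1}\big)\le\alpha\le\mathbb P\big(G(Y_{n+1}-)<\alpha\mid X_1,\dots,X_{n+1}\big).$$

A large weight brings $c$ close to one, but it also widens the band in (1). The next result shows how to balance these effects.

**Proposition 4.** *Assume (A) with deterministic real covariates, and let $c=c(1,r)$. Let $x'\ge x$, suppose that $F_{x'}$ is continuous, and put $k=N([x,x'])$. Then $\mathbb EM^+_{\alpha/c}\le\alpha$ and*
$$\mathbb E\big|M^+_{\alpha/c}-\alpha\big|\le2\Big(\frac1r+\frac{2r}{k+1}+\frac1{\sqrt{k+1}}+\|F_x-F_{x'}\|_\infty\Big).$$

**Example 2.** Let $X_i=i/n$ and $x\in[0,1)$, and let the CDFs $F_t$ be continuous and Lipschitz in $t$ for the supremum norm. With $r=n^{1/3}$ and $x'=x+n^{-1/3}$, the bound is $O(n^{-1/3})$.

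No prediction limit has a better minimax rate, whether or not it is valid. Indeed, consider the unit-variance Gaussian models with means $t$ and $t+(n^{-1/3}-|t-x|)_+$. Their samples have bounded Kullback–Leibler divergence, while their quantiles at $x$ differ by $n^{-1/3}$, so Le Cam's two-point bound applies.

**Remark 3.1.** Conditional validity alone is easy to obtain under (A), for example from the conformal quantile of a fixed number of outcomes with $X_i\succeq x$. The advantage of $\tilde\Pi$ is that it keeps its isotonic calibration guarantee, and the guarantee under (B), when isotonicity fails.

### 3.2 Confidence intervals for the isotonic conditional law

The corollary in Section 3.3 of Allen et al. (2025) places an isotonic conditional law between $\Pi_\ell$ and $\Pi_u$. This is correct if that law is computed under the empirical distribution of all $n+1$ observations. It cannot hold for the population law: with a constant covariate, the true CDF would be within $1/(n+1)$ of the empirical CDF. The following theorem is a population version.

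**Theorem 5.** *Assume (B) with $\mathcal X=\mathbb R$, and let $y\in\mathbb R$.*

*(i) For every $x$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Pi_\ell(y)-\frac{\log(2/\delta)}r\le F_x(y)\le\Pi_u(y)+\frac{\log(2/\delta)}r.$$

*(ii) If $r=n^{1/3}$ and $x$ is an independent copy of $X_1$, then $\mathbb E\big(\Pi_u(y)-\Pi_\ell(y)\big)\le8n^{-1/3}$.*

For every distribution of the data, we thus obtain confidence intervals that are valid at every $x$ and have average length at most $\{8+2\log(2/\delta)\}n^{-1/3}$. For comparison, Allen et al. (2025) bound the expectation in (ii) by $14n^{-1/6}$ for the narrower band with $r=1$, under exchangeability.

## 4 Multivariate covariates

Now give $[0,1]^d$, $d\ge2$, the componentwise order, and let the covariates be iid uniform. Their width grows polynomially with $n$, so Theorem 1 would call for a polynomial weight. Under (A), a much smaller weight suffices, although no fixed weight does.

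Fix $\alpha$ and weights $r=r_n$. Let $m_n$ be the supremum of $\mathbb EM_\alpha^+$ under (A), over all $x\in[0,1]^d$ and all stochastically increasing families.

**Theorem 6.**

*(i) If $r_n/(\log n)^{d-1}\to0$, in particular if $r_n=1$, then $m_n\to1$.*

*(ii) We have $\limsup_n m_n\le\alpha$ if and only if $r_n/(\log n)^{d-1}\to\infty$.*

*(iii) Suppose that $r_n/(\log n)^{d-1}\to\infty$ and $r_n/n\to0$, and that $(x,y)\mapsto F_x(y)$ is continuous. Then $M_\alpha^+\to\alpha$ in probability for every $x\in[0,1)^d$.*

**Remark 4.1.** The failure in (i) occurs at $x=0$ even when the outcome is independent of the covariate. It is an extreme form of the boundary spiking of isotonic estimators, and at this point the weight acts like the penalties of Woodroofe and Sun (1993) and Wu et al. (2015). The threshold has the order of the expected number of minimal sample points (Barndorff-Nielsen and Sobel, 1966).

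## 5 Discussion

The guarantee of conformal IDR under exchangeability holds for any partial order. Our results show that the choice of order matters at individual covariate values. A total order costs at most a factor $\pi^2/6$, an order of width $w$ costs at most $w\zeta(w+1)$, and the componentwise order can lose all coverage. This favours reducing multivariate covariates to an index, or else increasing the weight of the new observation.

The results have two limitations. They hold at each fixed $x$, rather than simultaneously in $x$. They also do not cover serially dependent outcomes, or covariates chosen in response to earlier outcomes, both of which are common in forecasting.

## A Proofs

For a fixed threshold $y$, write $Z_i=\mathbb 1\{Y_i>y\}$ and $f(x)=\bar F_x(y)$. By *reflection* we mean reversing the order on $\mathcal X$ and replacing $Z_i,f$ by $1-Z_i,1-f$. Reflection exchanges the two expressions in (1). It preserves (A) at the fixed threshold, and it preserves (B) because the expectation in (2) vanishes for $V=\mathcal X$.

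The first lemma replaces the indicators by pure noise. Under (A), it is a standard coupling, as in Dümbgen and Lüthi (2022, Lemma 1). Under (B), the covariates must be moved as well.

**Lemma 7.** *Let $u\in[0,1]$. Under (B), let $U=\{f\ge u\}$. Under (A), let $U$ be any Borel subset of $\{f\ge u\}$. On an extended probability space, there are a copy $(X_i')_{i\le n}$ of $(X_i)_{i\le n}$ and iid Bernoulli$(u)$ variables $B_i$, independent of $(X'_i)_{i\le n}$, such that almost surely*
$$\sum_{i:X_i\in U\cap L}(a-Z_i)\le\sum_{i:X'_i\in U\cap L}(a-B_i)\quad\text{for all lower sets }L\text{ and all }a\in[0,1].$$

*Proof.* Under (A), take $X_i'=X_i$. If $X_i\in U$, thin $Z_i$ to obtain $B_i\le Z_i$ with success probability $u$. Otherwise, draw $B_i$ independently.

Under (B), it suffices to couple one pair $(X,Z)$ and take independent copies. If $X\notin U$, set $X'=X$ and draw $B$ independently. It remains to treat $X\in U$, assuming that this has positive probability.

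For a Borel lower set $L$, the set $U\setminus L$ is an upper set. Subtracting (2) for $U\setminus L$ from the equality for $U$ gives
$$\mathbb P(Z=1,\,X\in U\cap L)\ge\mathbb E\big[f(X)\mathbb 1\{X\in U\cap L\}\big]\ge u\,\mathbb P(X\in U\cap L).\tag{4}$$
Let $\mu$ be the law of $(X,Z)$ given $X\in U$. Let $\nu$ be the product of its first marginal and Bernoulli$(u)$. By (4),
$$\nu(L\times\{1\})\le\mu(L\times\{1\}),\qquad\nu(L\times\{0\})\ge\mu(L\times\{0\}).$$

Order $\mathcal X\times\{0,1\}$ by placing $\mathcal X\times\{0\}$, with the given order, entirely below $\mathcal X\times\{1\}$, with the reversed order. This is a closed partial order. Its upper sets are the sets $L\times\{1\}$ and the complements of the sets $L\times\{0\}$, with $L$ a lower set of $\mathcal X$. Hence $\nu\le\mu$ on all Borel upper sets.

By Strassen's theorem for ordered Polish spaces (Kamae et al., 1977, Theorem 1), this inequality yields a coupling in which $(X',B)\sim\nu$ lies below $(X,Z)\sim\mu$ almost surely. Every function $(x,z)\mapsto(a-z)\mathbb 1\{x\in L\}$ is decreasing in this order, which gives the claimed inequality. Combining the cases $X\in U$ and $X\notin U$ shows that $(X',B)$ has the required product law. ∎

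**Proof of Theorem 1.** *Step 1: reduction to noise.* Let $u\in(\alpha,1)$, and let $y$ satisfy $\bar F_x(y)\ge u$. Take $U=\{x':x'\succeq x\}$ under (A), and $U=\{f\ge u\}$ under (B). In both cases, $U$ is an upper set containing $x$.

If $1-\Pi_\ell(y)\le\alpha$, then by (1) some lower set $L$ satisfies $r+S_y(U\cap L)\le\alpha\{r+N(U\cap L)\}$. Lemma 7 therefore gives
$$\mathbb P\big(1-\Pi_\ell(y)\le\alpha\big)\le\mathbb P\big(D\ge r(1-\alpha)\big),\qquad D=\max_L\sum_{i:X'_i\in U\cap L}(\alpha-B_i).\tag{5}$$
On the event $\{M^+_\alpha>u\}$, the threshold $y=q_\alpha^+$ satisfies $\bar F_x(y)>u$ and $1-\Pi_\ell(y)\le\alpha$. The events $\{1-\Pi_\ell(y)\le\alpha\}$ are nested in $y$, so
$$\mathbb P(M_\alpha^+>u)\le\sup_{y:\,\bar F_x(y)>u}\mathbb P\big(1-\Pi_\ell(y)\le\alpha\big).\tag{6}$$
Likewise, $M_\alpha^->u$ implies that some $y$ satisfies $F_x(y)>u$ and $\Pi_u(y)\le\alpha$. By reflection, the remaining argument thus covers $M_\alpha^-$ too.

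*Step 2: one chain.* Define
$$g_\alpha(\theta)=\frac{1-e^{-\alpha\theta}}{1-e^{-\theta}}.$$
This is the slope of the chord of the strictly concave function $z\mapsto z^\alpha$ over $[e^{-\theta},1]$. It is therefore an increasing bijection from $(0,\infty)$ to $(\alpha,1)$. Choose $\theta$ with $g_\alpha(\theta)=u$, so that $\mathbb Ee^{\theta(\alpha-B_1)}=1$.

We use Lundberg's martingale argument from ruin theory. For an infinite iid Bernoulli$(u)$ sequence, let $T_k=\sum_{i\le k}(\alpha-B_i)$ and $W=\max_{k\ge0}T_k$. The martingale $e^{\theta T_k}$ starts at one and tends to zero, since $u>\alpha$. Stop it when $T_k$ first reaches or exceeds $t>0$, at which time $T_k\in[t,t+\alpha]$. Bounded convergence gives
$$e^{-\theta(t+\alpha)}\le\mathbb P(W\ge t)\le e^{-\theta t},\qquad\text{and hence}\qquad W\le_{\rm st}\Gamma_1/\theta\le_{\rm st}W+\alpha.\tag{7}$$

*Step 3: several chains.* Condition on the $X_i'$. By Dilworth's (1950) theorem, a finite set of width at most $w$ can be partitioned into at most $w$ chains. Apply this to the $X_i'$ in $U$, and list each chain in increasing order, breaking ties by index.

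A lower set meets each list in an initial segment. Hence $D$ is stochastically smaller than a sum of $w$ independent copies of $W$, and $D\le_{\rm st}\Gamma_w/\theta$ by (7). By (5) and (6), for every $\theta>0$,
$$\mathbb P\big(M_\alpha^+>g_\alpha(\theta)\big)\le\mathbb P\big(\Gamma_w\ge\theta r(1-\alpha)\big).$$
Since $g_\alpha>\alpha$, it follows that
$$M^+_\alpha\le_{\rm st}g_\alpha\Big(\frac{\Gamma_w}{r(1-\alpha)}\Big).\tag{8}$$

*Step 4: the constant.* We have $1/\phi(t)=\int_0^1e^{-tv}\,dv$. Chebyshev's integral inequality for two decreasing functions gives $\phi(s+t)\le\phi(s)\phi(t)$. Therefore
$$g_\alpha(\theta)=\alpha\,\frac{\phi(\theta)}{\phi(\alpha\theta)}\le\alpha\,\phi\big((1-\alpha)\theta\big),$$
and (8) implies the first claim. Finally, $\phi(t)=\sum_{j\ge0}te^{-jt}$ and $\mathbb E[\Gamma_we^{-s\Gamma_w}]=w(1+s)^{-w-1}$. Thus $\mathbb E\phi(\Gamma_w/r)=c(w,r)$, which is at most $1+w/r$ because $\phi(t)\le1+t$. ∎

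**Proof of Theorem 2.** For (i), let $\mathcal X$ consist of $x$, of $w$ mutually incomparable chains of length $k$ above $x$, and of $w$ such chains below $x$. Place one training observation at every point other than $x$. With $V$ uniform on $(0,1)$, let the outcome have the law of $V$ at $x$, of $\max(V,1/2)$ above $x$, and of $\min(V,1/2)$ below $x$. This is an instance of (A) with width $w$.

Let $\alpha<u<1/2$ and $y=1-u$. All $Z_i$ below $x$ vanish, so the first maximum in (1) is attained at $U=\{x':x'\succeq x\}$. The $Z_i$ above $x$ are iid Bernoulli$(u)$, and $L$ can cut each of these $w$ chains anywhere. Consequently,
$$\mathbb P(M_\alpha^+\ge u)=\mathbb P\big(1-\Pi_\ell(y)\le\alpha\big)\;\longrightarrow\;\mathbb P\big(W_1+\dots+W_w\ge r(1-\alpha)\big)\quad(k\to\infty),\tag{9}$$
where the $W_j$ are independent copies of $W$. By (7), the limit is at least $\mathbb P(H_\alpha\ge u)$, where
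$$H_\alpha=g_\alpha\Big(\frac{\Gamma_w}{r(1-\alpha)+w\alpha}\Big).$$
By monotonicity, this lower bound extends to $u\le\alpha$. Integrating over $u\in(0,1/2)$ gives $\liminf_k\mathbb EM_\alpha^+\ge\mathbb E\min(H_\alpha,1/2)$.

As $\alpha\to0$, we have $\min(H_\alpha,1/2)/\alpha\to\phi(\Gamma_w/r)$. By Fatou's lemma, $\mathbb EM_\alpha^+>c'\alpha$ if $\alpha$ is small and then $k$ is large. The example is symmetric, so the same holds for $M_\alpha^-$.

For (ii), taking expectations in (8) gives the bound
$$(1-\alpha)\int_0^\infty e^{-(1-\alpha)\theta}g_\alpha(\theta)\,d\theta=(1-\alpha)\sum_{j\ge1}\Big(\frac1{j-\alpha}-\frac1j\Big),$$
which is (3). In the stated example, we may take $F_x$ to be uniform by the probability integral transform. Then (9) holds with $w=r=1$ for all $u\in(\alpha,1)$.

If $1/\alpha$ is an integer, the walk $T_k$ lives on $\alpha\mathbb Z$, and its upward steps equal $\alpha$. It cannot overshoot $1-\alpha\in\alpha\mathbb Z$, so $\mathbb P(W\ge1-\alpha)=e^{-\theta(1-\alpha)}$. Thus $M_\alpha^+$ converges in law to the right-hand side of (8). Its expectation converges too, by boundedness. ∎

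**Proof of Corollary 3.** Condition on all covariates, and write $Y=Y_{n+1}$. Let $G(y)=\tilde\Pi_\ell(y)$ for $y<Y$ and $G(y)=\tilde\Pi_u(y)$ for $y\ge Y$. This is a CDF within the band.

If $G(Y)\le\alpha$, then $\Pi_u(Y)\le\alpha/c$. Since $\Pi_u$ is a right-continuous step function, this implies $Y<q^-_{\alpha/c}$. If $G(Y-)\ge\alpha$, then $1-\Pi_\ell(Y-)\le(1-\alpha)/c$, which implies $Y>q^+_{(1-\alpha)/c}$. By Theorem 1, these events have probability at most $\alpha$ and $1-\alpha$, respectively. ∎

The next lemma shows that the band is not too wide. Put $e_0(s)=1$ and $e_k(s)=\exp\{-2k(s-r/k)_+^2\}$ for $k\ge1$. For $k\ge1$, we have $\int_0^\infty e_k(s)\,ds=r/k+\sqrt{\pi/(8k)}$. Hence, for all $k\ge0$,
$$\int_0^1e_k(s)\,ds\le\frac{2r}{k+1}+\frac1{\sqrt{k+1}}.\tag{10}$$

**Lemma 8.** *Let $\mathcal X=\mathbb R$ and $v\in[0,1]$. Under (B), let $L=\{f\le v\}$. Under (A), let $L$ be any lower set contained in $\{f\le v\}$. If $x\in L$ and $k=N(L\cap[x,\infty))$, then for all $s>0$,*
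$$\mathbb P\big(1-\Pi_\ell(y)>v+s\big)\le\mathbb E\,e_k(s).$$

*Proof.* We may assume that $a=v+s<1$. By (1), the event implies that $\sum_{i:X_i\in U\cap L}(Z_i-a)>-r$ for some upper set $U\ni x$. By the reflection of Lemma 7, the same inequality then holds with $(X_i',B_i)$ in place of $(X_i,Z_i)$, where the $B_i$ are Bernoulli$(v)$.

Condition on the $X_i'$, and list those in $L$ in decreasing order. Let $k'$ be the number of them that are at least $x$, so that $k'$ has the law of $k$. In this listing, the event implies $\sum_{i\le j}(B_i-a)>-r$ for some $j\ge k'$.

If $k'=0$ or $s\le r/k'$, then $e_{k'}(s)=1$. Otherwise, put $t=s-r/k'>0$. The event then implies $\sum_{i\le j}(B_i-v-t)>0$ for some $j\ge k'$. Hoeffding's lemma gives $\mathbb Ee^{4t(B_i-v-t)}\le e^{-2t^2}$, so $\exp\{4t\sum_{i\le j}(B_i-v-t)\}$ is a nonnegative supermartingale. Its maximal inequality, applied from time $k'$, bounds the conditional probability by $e^{-2k't^2}=e_{k'}(s)$. ∎

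**Proof of Proposition 4.** Put $\beta=\alpha/c$ and $M=M_\beta^+$. Theorem 1 gives $\mathbb EM\le\alpha$ and $\alpha-\beta\le1/r$.

For $s\in(0,\beta)$, choose $y$ with $\bar F_{x'}(y)=\beta-s$. If $\bar F_{x'}(q^+_\beta)<\beta-s$, then $q_\beta^+>y$, so $1-\Pi_\ell(y)>\beta$. By Lemma 8 with $v=\beta-s$ and $L=(-\infty,x']$, this has probability at most $e_k(s)$. Hence $\mathbb E(\beta-\bar F_{x'}(q_\beta^+))_+$ is bounded by the right-hand side of (10).

The claim follows because $M\ge\bar F_{x'}(q_\beta^+)-\|F_x-F_{x'}\|_\infty$, and because $\mathbb EM\le\alpha$ implies $\mathbb E|M-\alpha|\le2\,\mathbb E(\alpha-M)_+$. ∎

**Proof of Theorem 5.** For (i), put $t=r^{-1}\log(2/\delta)$ and $\alpha=\bar F_x(y)-t$. The left inequality fails only if $1-\Pi_\ell(y)<\alpha$, which requires $\alpha>0$. In that case $q^+_\alpha\le y$, so
$$M^+_\alpha\ge\alpha+t>\alpha(1+t)\ge\alpha\phi(t).$$
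By Theorem 1, this has probability at most $e^{-rt}=\delta/2$. The right inequality is treated in the same way, using $M^-_\alpha$ with $\alpha=F_x(y)-t$.

For (ii), let $Q$ be the quantile function of $X_1$, and let $h=n^{-1/3}$. Define $f^*(t)=f(Q(t))$ for $0<t<1$ and $f^*(t)=1$ for $t\ge1$.

At $x=Q(t)$ with $t<1-h$, apply Lemma 8 with $v=f^*(t+h)$. The count $k$ is binomial with success probability at least $\mathbb P(Q(t)\le X_1\le Q(t+h))\ge h$, so $\mathbb E(k+1)^{-1}\le(nh)^{-1}$. By (10) and Jensen's inequality,
$$\mathbb E\big(1-\Pi_\ell(y)\big)\le f^*(t+h)+\frac{2r}{nh}+\frac1{\sqrt{nh}}=f^*(t+h)+3h.$$
This bound is trivial for $t\ge1-h$.

Now take $t$ to be uniform on $(0,1)$. Since $\int_0^1f^*(t+h)\,dt\le\mathbb Ef(X_1)+h$, we get $\mathbb E(1-\Pi_\ell(y))\le\mathbb Ef(X_1)+4h$. Reflection gives $\mathbb E\,\Pi_u(y)\le1-\mathbb Ef(X_1)+4h$. Adding the two bounds proves (ii). ∎

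## B Lower sets of random points

Let $d\ge2$ and $0<a<u<1$. Let the $X_i$ be iid uniform on $[0,1]^d$, and let the $B_i$ be iid Bernoulli$(u)$, independent of the $X_i$. Define
$$\Sigma(A)=\sum_{i\le n:\,X_i\in A}(a-B_i),\qquad D_n(a,u)=\max_{L\text{ lower}}\Sigma(L).$$

**Lemma 9.**

*(i) For all $n$, we have $\mathbb ED_n(a,u)\le C\{\log(n+2)\}^{d-1}$, where $C$ depends only on $a,u,d$.*

*(ii) There is $\kappa(a,u)>0$ such that $\mathbb P\big(D_n(a,u)\ge\kappa(a,u)(\log n)^{d-1}\big)\to1$. For fixed $a$, this constant can be made arbitrarily large by the choice of $u\in(a,1)$.*

*Proof.* For $\rho\in(0,1)$ and $j\in\mathbb N_0^d$, let $|j|=j_1+\dots+j_d$ and
$$Q_j=\prod_{l=1}^d(\rho^{j_l+1},\rho^{j_l}].$$
These boxes partition $(0,1]^d$, and $Q_j$ has volume $v_j=(1-\rho)^d\rho^{|j|}$.

For (i), we may assume $n\ge1$. Choose $\rho$ with $u\rho^d>a$, and write $j'=j+(1,\dots,1)$. A lower set that meets $Q_j$ contains $Q_{j'}$. Summing over the boxes that it meets gives
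$$D_n(a,u)\le\sum_j(\Delta_j)_+,\qquad\Delta_j=aN(Q_j)-\sum_{i:X_i\in Q_{j'}}B_i.$$
Since $u\rho^d>a$, we can fix $s>0$ with $\gamma=u\rho^d(1-e^{-s})-(e^{sa}-1)>0$. Then $\mathbb Ee^{s\Delta_j}=(1-\gamma v_j)^n$. Define $m_0\ge0$ by $n=\rho^{-m_0}$. For a constant $C_1$ depending only on $a,u,d$,
$$\mathbb E(\Delta_j)_+\le\min\{nv_j,\ s^{-1}e^{-\gamma nv_j}\}\le C_1\,\rho^{\left||j|-m_0\right|}.$$
The number of indices with $|j|=m$ is at most $(1+m)^{d-1}\le(1+m_0)^{d-1}(1+|m-m_0|)^{d-1}$. Summing over $m$ bounds $\mathbb ED_n(a,u)$ by a constant multiple of $(1+m_0)^{d-1}$, which proves (i).

For (ii), we construct many lower sets that overlap little. Fix $K\ge1$, let $N_0$ and $N_1$ be independent Poisson variables with means $(1-u)K$ and $uK$, and put
$$\eta=\eta(K,u)=\mathbb E\big(aN_0-(1-a)N_1\big)_+\in(0,K],\qquad b=4dK/\eta.$$
For large $n$, take $m=\lfloor\log(n/K)/\log b\rfloor$ and $\rho=(K/n)^{1/m}\le1/b$. From now on, use only the indices with $|j|=m$. Their number is
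$$J=\binom{m+d-1}{d-1}\sim\frac{(\log n)^{d-1}}{(d-1)!\,(\log b)^{d-1}}.$$
The lower set $R_j=\prod_l[0,\rho^{j_l}]$ has volume $K/n$, and $\mathbb EN(R_j\setminus Q_j)\le d\rho K\le\eta/4$.

Let $E=\bigcup_j(R_j\setminus Q_j)$, and let $L$ be the union of the $R_j$ with $\Sigma(Q_j)>0$. Then $L$ is a lower set, and it is the disjoint union of the corresponding $Q_j$ and a subset of $E$. Hence
$$D_n(a,u)\ge T:=\sum_j\Sigma(Q_j)_+-N(E).$$

The law of $\Sigma(R_j)$ does not depend on $j$, and it converges to that of $aN_0-(1-a)N_1$. Also, $\Sigma(Q_j)_+\ge\Sigma(R_j)_+-N(R_j\setminus Q_j)$. Fatou's lemma gives
$$\liminf_n\mathbb ET/J\ge\eta-\eta/4-\eta/4=\eta/2.$$
Deleting one observation changes $T$ by at most two, and only if that observation lies in $\bigcup_jR_j$. The Efron–Stein inequality therefore gives $\operatorname{Var}T\le4JK$. Since $J\to\infty$, Chebyshev's inequality yields $\mathbb P(T\ge J\eta/3)\to1$. We may thus take
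$$\kappa(a,u)=\frac{\eta}{4(d-1)!\,(\log b)^{d-1}}.$$

Finally, $\eta(K,u)\to\eta(K,a)$ as $u\downarrow a$. By the central limit theorem, $\eta(K,a)\ge c_0\sqrt K$ for some $c_0>0$ and all large $K$. Taking $u$ close to $a$ therefore makes $\kappa(a,u)$ at least a constant multiple of $\sqrt K/(\log K)^{d-1}$, which is unbounded in $K$. ∎

**Proof of Theorem 6.** *Lower bounds.* Take $x=0$, and let the outcomes be uniform on $(0,1)$ and independent of the covariates. The only upper set containing $x$ is $[0,1]^d$. For $u\in(\alpha,1)$, formula (1) at $y=1-u$ gives
$$\mathbb P(M_\alpha^+\ge u)=\mathbb P\big(D_n(\alpha,u)\ge r_n(1-\alpha)\big).$$
If $r_n/(\log n)^{d-1}\to0$, this tends to one for every such $u$ by Lemma 9(ii), which proves (i).

If $r_n\le R(\log n)^{d-1}$ along a subsequence, choose $u>\alpha$ with $\kappa(\alpha,u)>R$. The probability then tends to one along the subsequence, so $\limsup_n m_n\ge u>\alpha$. This proves necessity in (ii).

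*Upper bound.* Under (A), the set $U$ in (5) is a box. Given which covariates fall in this box, they are iid uniform on it. Rescale the box to $[0,1]^d$, and combine (5), (6), Lemma 9(i) and Markov's inequality. For each $u\in(\alpha,1)$, this gives
$$\mathbb P(M_\alpha^+>u)\le\frac{C\{\log(n+2)\}^{d-1}}{r_n(1-\alpha)},\tag{11}$$
uniformly in $x$ and in the family of CDFs. Since $\mathbb EM_\alpha^+\le u+\mathbb P(M_\alpha^+>u)$, sufficiency in (ii) follows.

*Convergence.* Let $\varepsilon\in(0,\alpha)$, $v=\alpha-\varepsilon/2$ and $a=\alpha-\varepsilon/4$. Choose $y$ with $\bar F_x(y)=\alpha-\varepsilon$. By continuity, some $x'$ that exceeds $x$ in every coordinate satisfies $\bar F_{x'}(y)\le v$. Let $L=[0,x']$ and
$$D'=\max_{U\text{ upper}}\ \sum_{i:X_i\in U\cap L}(Z_i-a)\ge0.$$
The reflection of Lemma 7, followed by Lemma 9(i) with parameters $1-a<1-v$, gives $\mathbb ED'=O((\log n)^{d-1})$.

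For every upper set $U\ni x$, the set $U\cap L$ contains the box $[x,x']$, which has positive volume. Hence, by (1),
$$1-\Pi_\ell(y)\le a+\frac{r_n+D'}{N([x,x'])}=a+o_{\mathbb P}(1).$$
With probability tending to one, we therefore have $q_\alpha^+\le y$ and $M_\alpha^+\ge\alpha-\varepsilon$. Together with (11), this proves (iii). ∎
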